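# The Worst First-Passage Density Under a Launch Deadline Jumps at Every Multiple of the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single token is launched in $[0,\tau]$ and arrives after an independent nonnegative first-passage time of mean at most $1/\mu$. Rose and Mian showed that exponential first-passage does not minimize the capacity of this channel. We ask what does. For every $\tau>0$ we prove that the minimizing law is unique. Its density jumps upward at $0,\tau,2\tau,\dots$, is absolutely continuous in between, and decays at a Gaussian rate. The corresponding optimal launch law consists of two endpoint atoms and a nonzero density. As $\mu\tau\to0$, the minmax capacity in nats is asymptotic to $\frac{2}{27}z^3(\mu\tau)^2$, where $-z$ is the first zero of the Airy function. As $\mu\tau\to\infty$, it is $\log(1+\mu\tau/e)-(\frac12+o(1))(\mu\tau)^{-2}$. The short-deadline formula also holds, per token, for any fixed number of identical tokens.

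## I. Introduction

When the mean launch time of a token is constrained, the exponential is the worst delay law of a given mean [2], [3]. The same was claimed in [4] for a launch deadline. Rose and Mian [1, Theorem 2] corrected that claim by showing that the exponential fails a necessary variational condition. This eliminates one candidate. We know of no work that identifies its replacement, or that determines how much capacity the mean first-passage time alone guarantees.

We determine the structure of the worst single-token law for every deadline, and we find sharp capacity asymptotics for short and long deadlines. The worst density has infinitely many upward jumps, which arise as follows. It begins with a jump at the origin. A launch atom at the deadline copies this jump into the arrival density at time $\tau$. A launch atom at zero then forces the worst first-passage density to jump at $\tau$ as well, and the cycle repeats.

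The difficulty is that neither optimal law is known in advance to have any regularity. Our main tool, Theorem 2, combines the optimality conditions of the two players to limit how fast the worst density can decrease. Theorem 3 gives the structure, and Theorems 4 and 5 give the asymptotics.

## II. Brief Problem Description

We measure time in units of $1/\mu$, so $\tau$ below stands for $\mu\tau$. Logarithms are natural. The launch time $T$ has law $P$ on $[0,\tau]$. The independent first-passage time $D$ has law $G$ on $[0,\infty)$, and the receiver sees $S=T+D$. Write $I(P,G)=I(S;T)$ and

$$C(G,\tau)=\sup_P I(P,G),\qquad C^*(\tau)=\inf_{G:\,ED\le1}C(G,\tau).\tag{1}$$

Singular laws are allowed in (1). We identify a law with its density when it has one, and we extend densities by zero to $\mathbb R$.

| Symbol | Meaning |
|---|---|
| $h$, $H_B$, $\mathrm{KL}$ | Differential entropy, binary entropy, relative entropy |
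| $\mathcal G$ | Densities on $[0,\infty)$ with finite mean and finite entropy |
| $g_0$ | The exponential density $e^{-x}$ |
| $g$, $f=g*P$ | First-passage density and arrival density |
| $u$, $\ell$ | $\log g$ and $\log f$ |
| $\Delta F(x)$ | The increment $F(x+\varepsilon)-F(x)$ |
| $y^+$, $y^-$ | $\max(y,0)$ and $\max(-y,0)$ |

*Table I: Notation*

## III. Key Results from Earlier Work

Rose and Mian [1, Theorem 1] proved that

$$C(g_0,\tau)=\log(1+\tau/e),\quad\text{attained by}\quad P_0=\frac{\delta_0+\mathbf 1_{[0,\tau]}\,dt+(e-1)\delta_\tau}{\tau+e}.\tag{2}$$

In the other direction, a uniform launch and the entropy power inequality give $C^*(\tau)\ge\frac12\log(1+\tau^2/e^2)$. These two bounds on $C^*$ have different orders as $\tau\to0$, and they differ by about $e/\tau$ as $\tau\to\infty$.

Irregular extremal noise is known in neighboring problems. Shamai and Verdú [5] found lattice-supported worst noise for binary inputs under a power constraint. Such noise has infinite capacity when a whole interval of inputs is allowed. In differential privacy, Geng and Viswanath [6] obtained staircase densities. Alghamdi et al. [7] minimized the largest divergence between shifts of a density and found spiked near-optimizers numerically. For inputs in an interval and an absolute-moment budget, Pääkkönen [8] showed that uniform noise minimizes maximal leakage. None of these results covers (1).

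We use four standard facts.

- **Minimax [9].** Suppose a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then $\max\inf=\inf\max$.
- **Capacity conditions [10].** For every density $q$, $C(g,\tau)\le\sup_{t\in[0,\tau]}\mathrm{KL}(g(\cdot-t)\|q)$. If $P$ attains a finite capacity, then $\mathrm{KL}(g(\cdot-t)\|g*P)\le C(g,\tau)$ for all $t\in[0,\tau]$, with equality $P$-a.e.
- **Bounded variation [11].** An integrable $g$ with $\|\Delta g\|_1\le c\varepsilon$ for all small $\varepsilon$ has total variation at most $c$. If also $g\ge0$, the coarea formula shows that the variation of $\min(g,\eta)$ tends to zero as $\eta\downarrow0$. Where $g$ is locally bounded away from zero, $d\log g=dg/\hat g$, with $\hat g(x)=\int_0^1g(x-)^\theta g(x+)^{1-\theta}d\theta$.
- **Fisher information [12, Theorem 4.2].** Let $\mathcal J(G)=\sup(\int\zeta'dG)^2/\int\zeta^2dG$, over $\zeta\in C_c^1(\mathbb R)$ with positive denominator. If $\mathcal J(G)<\infty$, then $G$ has a density $g$ that is absolutely continuous on $\mathbb R$, and $\mathcal J(G)=\int g'^2/g$.

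## IV. The Minmax Game With a Deadline

### A. Preliminaries

The laws with $ED\le1$ form a weakly compact set, on which $C(\cdot,\tau)$ is lower semicontinuous. A minimizer therefore exists. Its capacity is finite by (2), and positive because its shifts are distinct.

A uniform launch produces a bounded arrival density, and some shift of a minimizer has finite divergence from that density. Thus every minimizer lies in $\mathcal G$.

For $\tilde g\in\mathcal G$ we have
$$I(P,\tilde g)=ES-\mathrm{KL}(\tilde g*P\|g_0)-h(\tilde g).$$
This is finite, concave and upper semicontinuous in $P$, and convex in $\tilde g$. The minimax theorem supplies a $P$ such that $I(P,\tilde g)\ge C^*$ for all $\tilde g\in\mathcal G$ of mean at most one. We fix this $P$. It attains capacity for every minimizer.

The function $\Phi(y)=\inf\{I(P,\tilde g):\tilde g\in\mathcal G,\ E\tilde D\le y\}$ is finite and convex on $(0,\infty)$. It equals $C^*>0$ at $y=1$, and by (2) and scaling it tends to zero at infinity. A supporting line at $y=1$ therefore has slope $-a<0$. With $b=C^*+a$,

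$$I(P,\tilde g)+aE\tilde D\ge b\qquad(\tilde g\in\mathcal G).\tag{3}$$

Now fix any minimizer $g$. By (3), its mean is exactly one.

### B. Optimality Conditions

**Step 1: The transmitter's condition.** Put $A(t)=E\,\ell(D+t)$. The capacity conditions and the finiteness of $h(g)$ give $\sup_{t\in[0,\tau]}E|\ell(D+t)|<\infty$ and

$$A(t)\ge-h(f)\ \text{ on }[0,\tau],\quad\text{with equality }P\text{-a.e.}\tag{4}$$

**Step 2: Positivity.** Suppose that $g$ vanishes on a subset of $(0,\infty)$ of positive measure. Let $\tilde g$ be the density proportional to $g_0\mathbf 1_{\{g=0\}}$, and put $\tilde f=\tilde g*P$. Since $g\tilde g=0$, expanding the entropies gives

$$I(P,(1-\theta)g+\theta\tilde g)\le(1-\theta)C^*+\theta I(P,\tilde g)-\theta\int\tilde f\log\Big(1+\frac{(1-\theta)f}{\theta\tilde f}\Big).$$

By (3), the last integral stays bounded as $\theta\downarrow0$. Hence $f\tilde f=0$ a.e.

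Each $g(\cdot-t')$ with $t'\in[0,\tau]$ is absolutely continuous with respect to $f$. The continuous function $c(y)=\int\tilde g(x)g(x+y)dx$ therefore satisfies $\int c(t-t')P(dt)=0$. So $c$ vanishes on $\operatorname{supp}P-[0,\tau]$. This set is a neighborhood of zero, because $P$ is not a point mass.

It follows that on each sufficiently short interval in $(0,\infty)$, exactly one of $g$ and $\tilde g$ vanishes a.e. Overlapping intervals must make the same choice, so one of the two densities vanishes altogether. This is impossible, and thus $g>0$ a.e. on $(0,\infty)$. Since $\mathrm{KL}(g\|f)<\infty$, the same holds for $f$, and $0\in\operatorname{supp}P$.

**Step 3: The channel's condition.** Apply (3) to $g(1+\theta\eta)$, where $\eta$ is bounded and $E\eta(D)=0$. Differentiating at $\theta=0$ gives $E[\eta(D)(u(D)-\ell(S)+aD)]=0$. Therefore

$$u(x)=\int\ell(x+t)P(dt)+b-ax\qquad\text{for a.e. }x>0,\tag{5}$$

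where the constant is identified by integrating against $g$. This is the Euler–Lagrange equation obtained formally in [1].

**Step 4: The launch is not binary.** The map $\Psi(x)=\tau\lfloor x/\tau\rfloor+\frac12(x\bmod\tau)$ is injective and commutes with translation by $\tau$. If $T\in\{0,\tau\}$ a.s., then $T+\Psi(D)=\Psi(S)$. Replacing $D$ by $\Psi(D)$ would preserve the mutual information and lower the mean, contrary to (3).

These conclusions form our first theorem.

**Theorem 1 (Saddle Point).** *For every $\tau>0$, the infimum in (1) is attained. There are a launch law $P$ and a number $a>0$ satisfying (3), with $0\in\operatorname{supp}P$ and $P((0,\tau))>0$. Every minimizer has mean one and a density in $\mathcal G$ that is positive a.e. on $(0,\infty)$ and satisfies (4) and (5).*

**Proof.** Sections IV-A and IV-B establish each assertion. ∎

## V. The Shape of the Worst First-Passage Density

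### A. An Upper Bound on Downward Increments

Fix a compact interval $J\subset(0,\tau)$ with $P(J)>0$, and let $0<\varepsilon<\operatorname{dist}(J,\{0,\tau\})$. Define

$$V=\frac{(\Delta g)^-(D)}{g(D)}\in[0,1),\qquad \alpha=(\Delta g)^+*P,\qquad\beta=(\Delta g)^-*P,\qquad L=\Delta\ell.$$

Let $\alpha_J,\beta_J$ be the same convolutions with $P$ restricted to $J$. Put $\Lambda(y)=-\log(1-y)$ and $\psi(y)=y\Lambda(y)$. On $[0,1)$, the function $\psi$ is convex, $\psi(y)\ge y^2$, and $\Lambda(y)\le y+\psi(y)$.

**Theorem 2 (One-Sided Increment Bound).** *For $P$ and $g$ as in Theorem 1, and with $B=4a/P(J)$,*

$$EV^2\le E\psi(V)\le B^2\varepsilon^2,\qquad\int\alpha_JL^+\le B^2\varepsilon^2.\tag{6}$$

**Proof.** On $(0,\infty)$ put $v=\beta/f$, $w=\alpha/f$ and $F=1-v+w$. Then $v(S)=E[V|S]<1$ a.s., and
$$L=\log F=-\Lambda(v)+Z,\qquad Z=-\log(1-w/F)\ge0.$$
Inside expectations, $v$, $L$ and $Z$ are evaluated at $S$.

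We first use the channel's condition. The variable $Y=\Delta u(D)-L(S)$ satisfies
$$Ee^Y\le\int_0^\infty\frac{f(s)}{f(s+\varepsilon)}\int g(s+\varepsilon-t)P(dt)\,ds=1.$$
By (5), $E[Y|D]=-a\varepsilon$. Hence $Y$ is integrable and $E[-VY]=a\varepsilon EV$. Also $-VY=\psi(V)+VL$. Set
$$R=\psi(V)-\psi(v)-\psi'(v)(V-v)\ge0.$$
Conditioning on $S$ gives $E[-VY|S]=E[R|S]+vZ$, so

$$ER+\int\beta Z=a\varepsilon EV.\tag{7}$$

We next use the transmitter's condition. By (4), for $P$-a.e. $t\in J$,
$$\int\Delta g(s-t)L(s)\,ds=2A(t)-A(t+\varepsilon)-A(t-\varepsilon)\le0.$$
Integrating over $J$ gives $\int(\alpha_J-\beta_J)L\le0$. Now $L^-\le v/F$ and $Z\ge w/F$, so $wL^-\le vZ$. Thus both $\alpha_JL^-$ and $\beta_JZ$ are at most $\beta Z$, and

$$\int\alpha_JL^++\int\beta_J\Lambda(v)\le2\int\beta Z.\tag{8}$$

To combine the two conditions, note that $(V-v)/(1-v)\le V$ and $v\le\Lambda(v)$. Therefore
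$$\psi(V)=R+V\Lambda(v)+v\,\frac{V-v}{1-v}\le R+2V\Lambda(v).$$
Multiply by $\mathbf 1_J(T)$ and take expectations. Since $V$ is independent of $T$,
$$P(J)E\psi(V)\le ER+2\int\beta_J\Lambda(v).$$
With (7) and (8), this yields
$$P(J)E\psi(V)+2\int\alpha_JL^+\le4a\varepsilon EV.$$
In particular $E\psi(V)$ is finite. Both bounds now follow from $EV\le(E\psi(V))^{1/2}$. ∎

### B. Locating the Jumps

**Step 1: Bounded variation.** By (6), $\|\Delta g\|_1=2EV\le2B\varepsilon$. Thus $g$ and $f$ have bounded variation on $\mathbb R$, and both are at most $B$. We take right-continuous versions.

Moreover, $\|(\Delta g)^-\|_2^2=E[g(D)V^2]\le B^3\varepsilon^2$. If $\gamma$ is a weak $L^2$ limit point of $(\Delta g)^-/\varepsilon$ as $\varepsilon\downarrow0$, then $dg+\gamma\,dx\ge0$. So the singular part $\sigma$ of $dg$ is a finite nonnegative measure. In particular, every jump is upward.

**Step 2: There is a jump.** The negative part of $\Delta u(D)$ is $\Lambda(V)\le V+\psi(V)$, and its positive part is at most $g(D+\varepsilon)/g(D)$. Hence $\Delta u(D)$ is integrable, and so is $L(S)$. Jensen's inequality gives

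$$EL(S)\le\log\Pr(S>\varepsilon)\le-\Pr(S\le\varepsilon).\tag{9}$$

Now use $EY=-a\varepsilon$, the identity $EV=\int_{\mathbb R}(\Delta g)^+$, and the inequality $(\Delta u)^+\ge(\Delta g)^+/g(\cdot+\varepsilon)$. They give
$$a\varepsilon\le-E\Delta u(D)\le B^2\varepsilon^2+\int_{-\varepsilon}^\infty\frac{((\Delta g)^+(x))^2}{g(x+\varepsilon)}\,dx.$$

Suppose $g$ were continuous on $\mathbb R$, and hence uniformly continuous. For fixed $\eta>0$, the region $g(x+\varepsilon)>\eta$ contributes at most $\eta^{-1}\|\Delta g\|_\infty B\varepsilon=o(\varepsilon)$ to the integral. The rest contributes at most $\varepsilon$ times the variation of $\min(g,\eta)$. Dividing by $\varepsilon$ and letting first $\varepsilon$ and then $\eta$ tend to zero gives $a\le0$, a contradiction. So $g$ jumps upward at some $x_1\ge0$.

**Step 3: The interior of the launch law has a density.** We have $\alpha=\Delta f+\beta$, $\Delta f\le BL^+$ and $\|\beta\|_2=O(\varepsilon)$. Hence
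$$\|\alpha_J\|_2^2\le\int\alpha_J\alpha\le B\int\alpha_JL^++\|\alpha_J\|_2\|\beta\|_2,$$
and (6) gives $\|\alpha_J\|_2=O(\varepsilon)$.

For small $\varepsilon$, the function $(\Delta g)^+$ exceeds a fixed positive constant on $(x_1-\varepsilon,x_1)$. The functions $t\mapsto\varepsilon^{-1}P(J\cap(t,t+\varepsilon))$ are therefore bounded in $L^2$, so $P$ has a density on $J$. Since $J$ can exhaust $(0,\tau)$,

$$P=p_0\delta_0+\pi(t)\,dt+p_1\delta_\tau,\qquad p_0+p_1<1.\tag{10}$$

**Step 4: Local lower bounds.** Let $t_0$ be the left end of the support of $\pi$. The function $\pi*g\le f$ is continuous and positive on $(t_0,\infty)$. Consequently $\int_{(0,\tau]}\ell(x+t)P(dt)$ is locally bounded for $x>0$.

If $p_0=0$, (5) shows directly that $u$ is locally bounded on $(0,\infty)$. If $p_0>0$, substitute $\ell\ge u+\log p_0$ into (5) and use $p_0<1$ to reach the same conclusion. Since $0\in\operatorname{supp}P$, the function $\ell$ is locally bounded there too.

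**Step 5: The singular part lies on the lattice.** Convolution with $\pi$ makes a function of locally bounded variation locally absolutely continuous. Writing $d^s$ for singular parts, (5) and (10) therefore give, on $(0,\infty)$,

$$d^sf=p_0\sigma+p_1\sigma(\cdot-\tau),\qquad d^su=p_0\,d^s\ell+p_1\,d^s\ell(\cdot+\tau).\tag{11}$$

All these measures are nonnegative. Hölder's inequality gives $\hat f\ge p_0\hat g+p_1\hat g(\cdot-\tau)$. For a Borel set $W\subset(0,\infty)$ with $W+\tau\subset W$, the chain rule yields

$$\sigma(W)=\int_W\hat g\,d^su\le\int_W\big(p_0\hat g+p_1\hat g(\cdot-\tau)\big)d^s\ell\le\int_W\hat f\,d^s\ell=p_0\sigma(W)+p_1\sigma(W-\tau).$$

First take $W=(0,\infty)\setminus\tau\mathbb Z$. Then $\sigma(W-\tau)=\sigma(W)$, and $p_0+p_1<1$ forces $\sigma(W)=0$. So $g$ is absolutely continuous between consecutive multiples of $\tau$.

Next take $W=(0,\infty)$. This gives $(1-p_0-p_1)\sigma(W)\le p_1g(0+)$. If $g(0+)$ were zero, $\sigma$ would vanish, contrary to Step 2. Thus $g(0+)>0$, and $u$ is bounded on every interval $(0,X]$.

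### C. The Tail

Put $d=\tau-ET>0$ and $x_0=(b+1)/a$. For $X>x_0$, define the bounded nonincreasing function
$$q_X(x)=-\frac a{2d}\big((\min(x,X)-x_0)^+\big)^2,$$
and let $K=\operatorname{ess\,sup}(u-q_X)<\infty$. Then $\ell(s)\le K+q_X(s-\tau)$.

For $x\ge x_0$, the Lipschitz constant of $q_X$ on $(-\infty,x]$ is at most $a(x-x_0)/d$. So for a.e. such $x$, (5) gives
$$u(x)\le K+q_X(x)+a(x-x_0)+b-ax=K+q_X(x)-1.$$
The supremum defining $K$ is therefore determined on $(0,x_0)$, where $q_X=0$. Hence $K\le\log B$, and letting $X\to\infty$ gives

$$u(x)\le\log B-\frac{a}{2d}\big((x-x_0)^+\big)^2.\tag{12}$$

For lower bounds, suppose that a random variable $\xi\in[0,\tau]$ with $E\xi>0$ and a constant $c$ satisfy

$$u(x)\ge Eu(x-\xi)-ax-c\qquad\text{for a.e. }x>\tau.\tag{13}$$

For large $c'$, the function $r(x)=u(x)+ax^2/(2E\xi)+c'x$ then satisfies $r(x)\ge Er(x-\xi)+1$ for a.e. $x>\tau$. Its essential infimum on $(0,X]$ is finite, and must therefore equal its essential infimum on $(0,\tau]$. Thus

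$$u(x)\ge-\frac{ax^2}{2E\xi}-O(1+x).\tag{14}$$

Such a $\xi$ exists. Given $T$, draw $T'$ from $P$ conditioned on $[T,\tau]$, and put $\xi=T'-T$. By Jensen's inequality, for $x>\tau$,
$$\ell(x+t)\ge\log P([t,\tau])+E[u(x-\xi)\mid T=t].$$
The variable $P([T,\tau])$ stochastically dominates a uniform variable on $[0,1]$, so its logarithm has mean at least $-1$. Now (5) gives (13).

We conclude that $D$ has all moments, and that $|\ell(s)|=O(1+s^2)$ on $[\eta,\infty)$ for every $\eta>0$.

### D. Endpoint Atoms and Uniqueness

Keep $J$ and $B$ fixed, and put $c_0=g(0+)/2$. Choose $\eta>0$ so that $g\ge c_0$ on $(0,2\eta]$ and $B\Pr(D\le\eta)^{1/2}\le c_0/2$.

**Step 1: $p_0>0$.** Suppose $p_0=0$. Then $n(s)=-\log P([0,s])$ is finite and nonincreasing for $s>0$, and it tends to infinity as $s\downarrow0$. The function $\varphi=\log(B/f)\ge0$ satisfies
$$n\le\varphi\le n+\log(B/c_0)\quad\text{on }(0,2\eta].$$
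By (4), there are arbitrarily small $\varepsilon>0$ with
$$0\ge A(\varepsilon)-A(0)=\int\Delta g(x)\,\varphi(x+\varepsilon)\,dx.$$
Split this integral into three ranges, using (6) and Cauchy–Schwarz on the last two.

- The range $(-\varepsilon,0)$ contributes at least $c_0\varepsilon\,n(\varepsilon)$.
- The range $(0,\eta)$ contributes at least $-\frac12c_0\varepsilon\,(n(\varepsilon)+\log(B/c_0))$.
- The range $(\eta,\infty)$ contributes at least $-E[V\varphi(D+\varepsilon);D>\eta]$, which is $-O(\varepsilon)$ by Section V-C.

The sum is at least $\frac12c_0\varepsilon\,n(\varepsilon)-O(\varepsilon)$. This is positive for small $\varepsilon$, a contradiction.

**Step 2: $p_1>0$.** For $P$-a.e. $t\le\tau-\varepsilon$, (4) gives $EL(D+t)=A(t+\varepsilon)-A(t)\ge0$. Also $L^-\le v+\psi(v)$, and $Ev^2\le E\psi(v)\le E\psi(V)$ by Jensen's inequality. Hence (9) and (6) yield
$$p_0c_0\varepsilon\le\Pr(S\le\varepsilon)\le E[L^-(S);T>\tau-\varepsilon]\le B\varepsilon\,P((\tau-\varepsilon,\tau])^{1/2}+B^2\varepsilon^2.$$
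Letting $\varepsilon\downarrow0$ gives $p_1\ge(p_0c_0/B)^2$.

**Step 3: Propagation.** By (11), an upward jump of $g$ at $(k-1)\tau$ produces one of $f$ at $k\tau$. That jump in turn produces one of $g$ at $k\tau$. The induction starts from $g(0+)>0$.

In addition, $f(s)\ge p_1g(s-\tau)$ gives (13) with $\xi=\tau-T$. For this choice, (14) matches (12).

**Step 4: Uniqueness.** Let $\tilde g$ be another minimizer, and put $\tilde f=\tilde g*P$. Both densities satisfy (5) with the same $P$, $a$ and $b$. Under $D\sim g$, the variable
$$Y'=\log\frac{\tilde g(D)f(S)}{g(D)\tilde f(S)}$$
thus has $E[Y'|D]=0$ and $Ee^{Y'}=1$. So $Y'=0$ a.s.

The atom at zero gives $\tilde g/g=\tilde f/f$ a.e. Consequently $P$-almost every $t$ is a period of $\tilde g/g$ on $(0,\infty)$. By (10) there are uncountably many periods, and their differences give arbitrarily small ones. Hence $\tilde g/g$ is constant a.e., and $\tilde g=g$.

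Finally, strict concavity of entropy makes the capacity-achieving arrival density unique. Dividing its Laplace transform by that of $g$ determines $P$.

We have now proved the main result.

**Theorem 3 (The Worst First-Passage Law).** *For every $\tau>0$, problem (1) has a unique minimizer. It has mean one and a bounded density $g$ that is positive on $[0,\infty)$. Moreover:*

1. *The capacity-achieving launch law for $g$ is unique. It equals $p_0\delta_0+\pi(t)dt+p_1\delta_\tau$, where $p_0$, $p_1$ and $\int\pi$ are all positive.*
2. *For every integer $k\ge0$, $g$ is absolutely continuous on $(k\tau,(k+1)\tau)$, and $g(k\tau+)>g(k\tau-)$.*
3. *With $a>0$ as in (3),*
$$\log g(x)=-\frac{a\,x^2}{2(\tau-ET)}+O(x)\qquad(x\to\infty).$$

**Proof.** Combine Theorem 1 with Sections V-B through V-D. ∎

## VI. Asymptotic Minmax Capacity

### A. Short Deadlines

Here we also treat the identical-token channel of [1]. Launch $M$ tokens at times $\mathbf T\in[0,\tau]^M$, with any joint law and with i.i.d. first-passage times. The receiver sees only the sorted arrivals $\vec{\mathbf S}$. Put
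$$C_M^*(\tau)=\inf_{G:\,ED\le1}\ \sup_{\mathbf T}I(\vec{\mathbf S};\mathbf T),$$
so that $C_1^*=C^*$.

Let $-z=-2.3381\ldots$ be the first zero of $\mathrm{Ai}$, and put $\kappa=2z/3$. Let $\phi(x)$ be proportional to $\mathrm{Ai}(\kappa x-z)$ for $x\ge0$ and zero for $x<0$, with $\phi\ge0$ and $\int\phi^2=1$.

The link between weak-signal capacity and Fisher information is classical [13]. Squared Airy functions are known minimizers of Fisher information under first-moment constraints [14], [15]. The proof below uses both ideas, and it allows arbitrary first-passage laws that vary with $\tau$.

**Theorem 4 (Short-Deadline Minmax Capacity).** *For each fixed $M\ge1$,*
$$\lim_{\tau\to0}\frac{C_M^*(\tau)}{M\tau^2}=\frac{\kappa^3}4=\frac{2z^3}{27}=0.9468\ldots$$
*The single-token minimizer of Theorem 3 converges weakly to $\phi^2$ as $\tau\to0$.*

**Proof.** The function $\phi$ is the Dirichlet ground state of $-d^2/dx^2+\kappa^3x$ on $(0,\infty)$, with eigenvalue $\kappa^2z=\frac32\kappa^3$. Thus every nonnegative $\chi\in H_0^1(0,\infty)$ of unit $L^2$ norm satisfies

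$$\int\chi'^2+\kappa^3\int x\chi^2\ge\tfrac32\kappa^3,\tag{15}$$

with equality only for $\chi=\phi$. Stationarity under dilation gives $2\int\phi'^2=\kappa^3\int x\phi^2$. So $\phi^2$ has mean one, and $\int\phi'^2=\kappa^3/2$.

For the upper bound, sorting cannot add information, so $C_M^*\le MC(\phi^2,\tau)$. Put $\phi_t=\phi(\cdot-t)$ and $q=(\phi_0^2+\phi_\tau^2)/2$. Then
$$\mathrm{KL}(\phi_t^2\|q)=\int k(\phi_t^2/q)\,(\phi_t-\sqrt q)^2,\qquad k(r)=\frac{r\log r-r+1}{(\sqrt r-1)^2},$$
where $k$ is continuous on $[0,\infty)$ and $k(1)=2$.

Because $\phi$ is continuous and unimodal, $\phi_t^2/q\le3$ for small $\tau$ and all $t\in[0,\tau]$. For $\tau\le1$, the quantity $\sup_t|\phi_t(s)-\sqrt{q(s)}|/\tau$ is dominated by the square-integrable function $\sup_{[s-1,s]}|\phi'|$. For each $s>0$ it tends to $|\phi'(s)|/2$, while $\phi_t^2(s)/q(s)\to1$ uniformly in $t$. Dominated convergence gives
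$$\limsup_{\tau\to0}\tau^{-2}C(\phi^2,\tau)\le\tfrac12\int\phi'^2=\kappa^3/4.$$

For the lower bound, take any $\tau_n\to0$ and any laws $G_n$ of mean at most one. Pass to a subsequence on which $G_n\to G$ weakly. Launch all tokens together, at $0$ or at $\tau_n$ with equal probabilities. Let $\nu_0,\nu_1$ be the two laws of $\vec{\mathbf S}$, and let $\nu$ be their average.

Pinsker's inequality for the binary posterior, followed by Cauchy–Schwarz, gives
$$I(\vec{\mathbf S};\mathbf T)\ge\frac18\int\Big(\frac{d\nu_1-d\nu_0}{d\nu}\Big)^2d\nu\ge\frac{(E_{\nu_1}U-E_{\nu_0}U)^2}{8\operatorname{Var}_\nu U}$$
for every bounded nonconstant statistic $U$.

Choose $U=\sum_m\zeta(S_m)$ with $\zeta\in C_c^1(\mathbb R)$, which is unaffected by sorting. The difference of means, divided by $\tau_n$, tends to $M\int\zeta'dG$. The variance tends to $M\operatorname{Var}_G\zeta\le M\int\zeta^2dG$. Hence
$$\liminf_n\tau_n^{-2}I(\vec{\mathbf S};\mathbf T)\ge M\mathcal J(G)/8.$$

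If $\mathcal J(G)$ is finite, the square root $\chi$ of the density of $G$ belongs to $H_0^1(0,\infty)$. Since $G$ has mean at most one, (15) gives $\mathcal J(G)=4\int\chi'^2\ge2\kappa^3$, with equality only for $G=\phi^2$. This proves the lower bound. It also identifies every weak limit point of the single-token minimizers as $\phi^2$. ∎

### B. Long Deadlines

**Theorem 5 (Long-Deadline Minmax Capacity).** *For a single token, as $\tau\to\infty$,*
$$C^*(\tau)=\log\Big(1+\frac\tau e\Big)-\frac1{2\tau^2}+O\Big(\frac{\log\tau}{\tau^3}\Big).$$

**Proof.** Write $N=\tau+e$, $C_0=\log N-1$ and $\omega_0(y)=(1-y)\mathbf 1_{y\ge0}$. The arrival density for (2) is $f_0(s)=e^{\omega_0(s-\tau)}/N$ on $s\ge0$.

The Laguerre polynomial $Q(x)=1-2x+x^2/2$ satisfies $Q\ge-1$, $\int g_0Q=\int xg_0Q=0$ and $\int g_0Q^2=1$. Hence

$$\log\int g_0e^{-rQ}=r^2/2+O(r^3)\qquad(r\downarrow0).\tag{16}$$

*Lower bound.* Let $g$ be the minimizer. Put $X=1+10\log\tau$ and $\theta=\Pr(D>X)$. Let $\bar g$ be $g$ conditioned on $[0,X]$, with mean $\bar m$. Then $(1-\theta)(1-\bar m)\ge\theta(X-1)$. Revealing whether $D>X$ adds at most $H_B(\theta)$ to the information, so

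$$C^*\ge(1-\theta)I(P_0,\bar g)-H_B(\theta).\tag{17}$$

For $0\le x<\tau$, direct integration, as in the proof of [1, Theorem 2], gives
$$\int\omega_0(x+t-\tau)P_0(dt)=\frac{e(1-x)-Q(x)}N.$$
With $K=\mathrm{KL}(\bar g\|g_0)$, it follows that
$$I(P_0,\bar g)=C_0+\frac\tau N(1-\bar m)+\frac1N\int\bar gQ+K-\mathrm{KL}(\bar g*P_0\|f_0).$$

For every $x\in[0,X]$, the shift of $P_0$ by $x$ dominates $N^{-1}\mathbf 1_{[X,\tau]}$. This common part has mass $1-\eta$, where $\eta=(X+e)/N$. By convexity and data processing, convolution with $P_0$ therefore contracts divergences between laws on $[0,X]$ by the factor $\eta$. Comparing $\bar g$ with $g_0$ conditioned on $[0,X]$ gives
$$\mathrm{KL}(\bar g*P_0\|f_0)\le\eta K-\log(1-e^{-X}).$$
The Gibbs variational inequality and (16) give
$$(1-\eta)K+\frac1N\int\bar gQ\ge-(1-\eta)\log\int g_0e^{-Q/(\tau-X)}=-\frac1{2\tau^2}+O\Big(\frac{\log\tau}{\tau^3}\Big).$$

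For large $\tau$ we have $\tau/N\ge1/2$ and $C_0\le\log\tau$. Substitution into (17) yields
$$C^*\ge C_0-\frac1{2\tau^2}-O\Big(\frac{\log\tau}{\tau^3}\Big)+4\theta\log\tau-H_B(\theta).$$
The last two terms sum to at least $-\log(1+\tau^{-4})$, which proves the lower bound.

*Upper bound.* Put $r=1/\tau$, and let $g_r$ be the density proportional to $g_0e^{-rQ}$. Uniformly in $x\ge0$,
$$g_r(x)=e^{-x}(1-rQ(x))+O(r^2e^{-3x/4}).$$
Its mean is $m=1+O(r^2)$, and $h(g_r)=m-r^2/2+O(r^3)$. By scaling, $C^*(\tau)\le C(g_r,m\tau)$.

For a constant $c$ to be chosen, set
$$\omega(y)=\omega_0(y)-re^y\mathbf 1_{y<0}+cr^2\min(1,e^{y/2}).$$
For $y\ge0$ we have
$$\int g_0(x)\omega_0(x-y)dx=0,\qquad-\int g_0(x)Q(x)\omega_0(x-y)dx=ye^{-y}=\int_0^yg_0(x)e^{x-y}dx.$$
So the terms of orders $1$ and $r$ cancel in $\int g_r(x)\omega(x-y)dx$. The first two summands of $\omega$ leave a remainder $O(r^2e^{-y/2})$, uniformly in $y$, and the third contributes at least $cr^2e^{-y/2}$. Fix $c$ large enough that the integral is nonnegative for all $y\ge0$.

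Use the output density $q(s)=e^{\omega(s-m\tau)}/N'$ on $s\ge0$. Its normalizing constant is $N'=m\tau+e-r+O(r^2)$. For every $t\in[0,m\tau]$,
$$\mathrm{KL}(g_r(\cdot-t)\|q)\le\log N'-h(g_r)=\big(\log N+m-1-r^2\big)-\big(m-r^2/2\big)+O(r^3).$$
The right side equals $C_0-r^2/2+O(r^3)$, which proves the upper bound. ∎

## VII. Discussion & Conclusion

Theorem 2 of [1] excludes the exponential as the worst single-token first-passage law. For every deadline, Theorem 3 here excludes all densities that are continuous on $(0,\infty)$, all unimodal densities, and all densities with an exponential tail. The optimal launch law nevertheless keeps the three parts seen in (2): two endpoint atoms and a density.

The cost of assuming exponential first-passage depends strongly on the deadline. For short deadlines, (2) is linear in $\tau$ while the guaranteed capacity is quadratic, so their ratio is unbounded. For long deadlines, (2) overstates the guarantee by only about $1/(2\tau^2)$ nats.

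We have not found closed forms for $g$ or $\pi$ at a fixed deadline, nor determined whether the support of $\pi$ is the whole launch interval. Theorems 3 and 5 concern one token. Whether the jumps persist for several identical tokens, where the ordering entropy of [1] enters the objective, remains open.
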